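\documentclass[10pt,a4paper]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\lmin}{\lambda_{\min}}
\newcommand{\bigO}{\mathcal{O}}

\title{Global Optimality Conditions with Optimal Gap for Quartically-Regularized Third-Order Taylor Polynomials}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Third-order adaptive regularization methods compute their steps from a nonconvex cubic polynomial with regularization $\frac{\sigma}{4}\|s\|^4$. Cartis and Zhu gave a necessary and a sufficient condition for a stationary point $s$ of this model to be a global minimizer. The two are separated by a gap of $\frac23\Lambda\|s\|+\frac{\Lambda^2}{18\sigma}$, where $\Lambda$ bounds the norm of the third-order tensor. We determine the best coefficients that efficiently checkable conditions can attain. Starting from an exact characterization valid for every $\sigma>0$, we construct necessary and sufficient conditions with gap $(\frac{\sqrt3}{8}+\epsilon)\Lambda\|s\|+\frac{\Lambda^2}{18\sigma}$. They are checked with $\bigO(\epsilon^{-1}\log^2(2/\epsilon))$ tensor contractions and matrix factorizations, whatever the dimension and the data. Under the Exponential Time Hypothesis, no polynomial-time condition can lower either of the coefficients $\frac{\sqrt3}{8}$ and $\frac1{18}$, even at the price of increasing the other. For tensors of bounded rank, and for arbitrary tensors measured in the Frobenius norm, both coefficients can be made arbitrarily small. The main tool is an extension of the trust-region optimality conditions to cubic polynomials on the sphere.
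\end{abstract}

\section{Introduction and Problem Set-up}

Adaptive regularization methods of order $p$ (AR$p$) minimize a smooth function by repeatedly minimizing a regularized Taylor polynomial of degree $p$. Their worst-case evaluation complexity improves with $p$ \cite{BGMST,CGT}, while their subproblems become harder. For $p=2$, a stationary point of the subproblem is a global minimizer exactly when one explicit matrix is positive semidefinite \cite[Thm 8.2.8]{CGT}. This paper concerns $p=3$, where the subproblem is to minimize
\begin{equation}
m_3(s)=f_0+g^Ts+\frac12H[s]^2+\frac16T[s]^3+\frac{\sigma}{4}\|s\|^4,\qquad s\in\R^n .
\tag{AR3 Model}
\end{equation}
Here $\sigma>0$, the matrix $H$ and the third-order tensor $T$ are symmetric, and $\|\cdot\|$ is the Euclidean norm. A weighted regularizer $\|s\|_W^4$ with $W\succ0$ is covered by the change of variables $s\mapsto W^{1/2}s$. We write
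\[
\|T\|:=\max_{\|u\|=1}|T[u]^3|=\max_{\|u\|=\|v\|=\|w\|=1}|T[u][v][w]|,
\]
the equality being Banach's theorem \cite{Banach}. Throughout, $\Lambda>0$ is a given upper bound on $\|T\|$.

The closest earlier result is due to Cartis and Zhu \cite[Thms 2.1 and 2.2]{CZ1}. Let $\nabla m_3(s)=0$ and $C:=H+\frac23T[s]+\sigma\|s\|^2I$. They show that, of the two inequalities
\begin{equation}
\lmin(C)+\frac{\Lambda}{3}\|s\|\ge0,
\qquad\qquad
\lmin(C)-\frac{\Lambda}{3}\|s\|-\frac{\Lambda^2}{18\sigma}\ge0,
\label{CZ}
\end{equation}
the first is necessary and the second is sufficient for $s$ to be a global minimizer. The left-hand sides differ by
\begin{equation}
\gamma_0:=\frac23\Lambda\|s\|+\frac{\Lambda^2}{18\sigma}.
\label{gap0}
\end{equation}

Later work obtains exact certificates from strong regularization or special structure. If $g\neq0$ and $\sigma$ is large enough, then $m_3-\min m_3$ is a sum of squares (SoS) \cite{CZ2}, and the same is true for models of higher degree \cite{CZ3}. A semidefinite relaxation for the model in which $T[s]^3$ is replaced by a multiple of $\|s\|^3$ is analysed in \cite{ZLNT}. The related problem of minimizing a cubic on the sphere is NP-hard \cite{Nesterov,HL}. For that problem there are lower bounds based on parametrized quadratic problems \cite{BFS}, approximation algorithms with dimension-dependent ratios \cite{HKPT}, and families without spurious local minima \cite{Lasserre}. To our knowledge, no efficiently checkable conditions with a smaller gap than \eqref{gap0} have been given for general $T$ and $\sigma$, and it was not known how small the gap can be.

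Our contributions are the following.
\begin{enumerate}
\item We characterize the global minimizers of $m_3$ exactly, for every $\sigma>0$ (Theorem~\ref{thm exact}). This step is elementary, and the resulting condition is hard to check.
\item Our main result (Theorem~\ref{thm main}) turns the characterization into checkable necessary and sufficient conditions with gap
\begin{equation}
\gamma_\epsilon:=\Big(\frac{\sqrt3}{8}+\epsilon\Big)\Lambda\|s\|+\frac{\Lambda^2}{18\sigma},
\qquad \frac{\sqrt3}{8}=0.2165\ldots
\label{gap1}
\end{equation}
No assumption is made on $g$, $H$, $T$ or $\sigma$. For fixed $\epsilon>0$ the cost is $\bigO(n^3)$, as it is for \eqref{CZ}. When the necessary condition fails, we obtain a point with lower model value.
\item Both coefficients in \eqref{gap1} are optimal (Theorem~\ref{thm lower}). This holds among all polynomial-time conditions under the Exponential Time Hypothesis (ETH), which states that 3-SAT has no subexponential-time algorithm. It holds unconditionally among deterministic conditions that use at most $n-3$ contractions of $T$.
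\item The gap shrinks further when $T$ is small on a subspace of bounded codimension. It becomes arbitrarily small for tensors of bounded rank. For every tensor, it can be made an arbitrarily small fraction of the value that \eqref{gap0} takes at the computable bound $\Lambda=\|T\|_F$ proposed in \cite{CZ1}.
\end{enumerate}

Section~\ref{sec cond} develops the conditions and the matching lower bound, and Section~\ref{sec special} treats the special cases. Section~\ref{sec algo} gives the algorithm used to check the conditions. We conclude in Section~\ref{sec concl}.

\section{Global Optimality Conditions for the AR3 Model}
\label{sec cond}

To compare conditions that have different forms, we need a definition of the gap that does not refer to a particular matrix.

\begin{definition}[Margin and Gap]
\label{def gap}
The \emph{margin} of a stationary point $s$ of $m_3$ is
\[
\mu(s):=\inf_{v\ne0}\frac{2\,[m_3(s+v)-m_3(s)]}{\|v\|^2}.
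\]
Thus $s$ is a global minimizer if and only if $\mu(s)\ge0$. Let $\gamma\ge0$. A necessary condition for global optimality has \emph{gap} $\gamma$ if it fails whenever $\mu(s)<-\gamma$. A sufficient condition has \emph{gap} $\gamma$ if it holds whenever $\mu(s)\ge\gamma$.
\end{definition}

We measure cost in \emph{matrix operations}. One such operation is a contraction $x\mapsto T[x]\in\R^{n\times n}$, or a product, linear solve or symmetric eigendecomposition of order at most $n$. As usual, each is counted as $\bigO(n^3)$ arithmetic operations. Finite precision is discussed in Remark~\ref{rem bits}. Constants in $\bigO(\cdot)$ are absolute, and those in $\bigO_k(\cdot)$ depend only on $k$.

\subsection{An Exact Global Optimality Condition}

For a stationary point $s$, define
\begin{equation}
G:=H+T[s]+\sigma\|s\|^2I,\qquad
\Phi(u):=G[u]^2-\frac23(s^Tu)\,T[u]^3-\frac{(T[u]^3)^2}{18\sigma}.
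\label{Phi}
\end{equation}

\begin{theorem}
\label{thm exact}
\textbf{(Exact Characterization)} Let $\nabla m_3(s)=0$. Then $\mu(s)=\min_{\|u\|=1}\Phi(u)$. In particular, $s$ is a global minimizer if and only if $\Phi\ge0$ on the unit sphere. If $\|u\|=1$ and $\Phi(u)<0$, then
\[
m_3(s+tu)\le m_3(s)-\frac{\Phi(u)^2}{4\sigma}
\qquad\text{for one of the two values}\quad
t=-2s^Tu-\frac{T[u]^3}{3\sigma}\pm\sqrt{\frac{-\Phi(u)}{\sigma}}.
\]
\end{theorem}

\begin{proof}
Expanding $m_3$ about the stationary point $s$, as in \cite[Lemma 2.1]{CZ1}, gives
\[
m_3(s+v)-m_3(s)=\frac12G[v]^2+\frac16T[v]^3+\frac\sigma4\big(2s^Tv+\|v\|^2\big)^2 .
\]
Put $v=tu$ with $\|u\|=1$ and $t\neq0$. Completing the square in $t$,
\begin{equation}
\frac{2[m_3(s+tu)-m_3(s)]}{t^2}
=G[u]^2+\frac t3T[u]^3+\frac\sigma2(t+2s^Tu)^2
=\Phi(u)+\frac\sigma2\Big(t+2s^Tu+\frac{T[u]^3}{3\sigma}\Big)^2 .
\label{square}
\end{equation}
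The infimum over $t\ne0$ is $\Phi(u)$, which proves the formula for $\mu(s)$. At both stated values of $t$, \eqref{square} equals $\Phi(u)/2$. At least one of them satisfies $t^2\ge-\Phi(u)/\sigma$, which gives the decrease.
\end{proof}

\begin{remark}[The Conditions of Cartis and Zhu]
\label{rem CZ}
We may write
\[
\Phi(u)=C[u]^2+\frac13T\big[s-2(s^Tu)u\big][u]^2-\frac{(T[u]^3)^2}{18\sigma},
\]
and $\|s-2(s^Tu)u\|=\|s\|$ for unit $u$. Hence $\mu(s)$ lies between the two left-hand sides in \eqref{CZ}, and both conditions have gap $\gamma_0$ in the sense of Definition~\ref{def gap}. Neither has a better coefficient than $\frac23$. Indeed, for $n=1$ and $|T|=\Lambda$ we have $\mu(s)=C-\frac13Ts-\frac{\Lambda^2}{18\sigma}$, and $Ts$ can equal either of $\pm\Lambda|s|$.
\end{remark}

If $s=0$ and $H=\mu_0I$, then $\mu(s)=\mu_0-\|T\|^2/(18\sigma)$. Computing the margin is therefore NP-hard \cite{Nesterov,HL}, and our task is to minimize $\Phi$ approximately.

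\subsection{A Global Certificate for Cubic Polynomials on the Sphere}

We shall reduce this task to problems of the form
\begin{equation}
p_*:=\min_{y\in\R^d,\ \|y\|=1}p(y),\qquad p(y)=p_0+b^Ty+A[y]^2+D[y]^3,\qquad \|D\|\le1,
\label{sphere}
\end{equation}
with $A$ and $D$ symmetric. Discarding $D$ and solving the remaining trust-region problem gives a point with value at most $p_*+2$. We halve this error by expanding the Lagrangian about a suitable point of the unit ball. Let
\[
L_\lambda(x):=p(x)+\lambda(\|x\|^2-1),\qquad
B(x,\lambda):=A+3D[x]+\lambda I,\qquad
\beta(x,\lambda):=\lmin(B(x,\lambda)).
\]
For all $x$ and $h$,
\begin{align}
L_\lambda(x+h)&=L_\lambda(x)+\nabla L_\lambda(x)^Th+B(x,\lambda)[h]^2+D[h]^3,\label{Lexp}\\
\nabla L_\lambda(x+h)&=\nabla L_\lambda(x)+2B(x,\lambda)h+3D[h]^2.\label{gradexp}
\end{align}
Given a tolerance $\delta\ge0$, we call the pair $(x,\lambda)$ \emph{admissible} if
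\begin{equation}
\|\nabla L_\lambda(x)\|\le\delta,\qquad \|x\|\le1,\qquad
B(x,\lambda)\succeq\theta(x)I,\qquad\text{where }\ \theta(x):=\frac{3+\|x\|^2}{2}.
\label{adm}
\end{equation}

\begin{lemma}
\label{lem lowerbound}
\textbf{(Lower Bound)} Let $(x,\lambda)$ be admissible and $q:=1-\|x\|^2$. Then
$p_*\ge L_\lambda(x)+\frac12q^2-2\delta$.
\end{lemma}

\begin{proof}
Let $\|y\|=1$ and $\rho:=\|y-x\|$, so that $|\rho-1|\le\|x\|$ and $\rho\le2$. By \eqref{Lexp},
\[
p(y)=L_\lambda(y)\ge L_\lambda(x)-2\delta+\theta(x)\rho^2-\rho^3 .
\]
Since $\theta(x)=2-q/2$, we have the factorization
\[
\theta(x)\rho^2-\rho^3-\frac{q^2}{2}
=(2\rho-\rho^2-q)\Big(\rho+\frac q2\Big)
=\big(\|x\|^2-(\rho-1)^2\big)\Big(\rho+\frac q2\Big)\ge0.\qedhere
\]
\end{proof}

\begin{lemma}
\label{lem round}
\textbf{(Step to the Sphere)} Let $(x,\lambda)$ be admissible, and let $w$ be a unit eigenvector of $B(x,\lambda)$ for the eigenvalue $\beta:=\beta(x,\lambda)$. Among the points where the line $x+\R w$ meets the unit sphere, let $y$ have the smallest value of $p$. Then
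\begin{equation}
p(y)-p_*\le1-\|x\|^4+\big(\beta-\theta(x)\big)\big(1-\|x\|^2\big)+4\delta.
\label{round}
\end{equation}
\end{lemma}

\begin{proof}
With $q=1-\|x\|^2$, we first show that
\begin{equation}
p(y)\le L_\lambda(x)+\beta q+2\delta.
\label{upper}
\end{equation}
If $q=0$, then $x$ is one of the intersection points and \eqref{upper} is clear. Otherwise the points are $x+t_1w$ and $x-t_2w$, with $t_1,t_2>0$ and $t_1t_2=q$. Let the random variable $t$ equal $t_1$ with probability $t_2^3/(t_1^3+t_2^3)$, and $-t_2$ otherwise. Then $|t|\le2$ and
\[
\mathbb{E}\,t^3=0,\qquad
\mathbb{E}\,t^2=\frac{t_1^2t_2^2(t_1+t_2)}{t_1^3+t_2^3}=\frac{q^2}{(t_1-t_2)^2+q}\le q.
\]
Take expectations in \eqref{Lexp} with $h=tw$. The cubic term vanishes and $\beta>0$, so \eqref{upper} follows. Lemma~\ref{lem lowerbound} now gives $p(y)-p_*\le\beta q-\frac12q^2+4\delta$. This is \eqref{round}, because $\theta(x)q-\frac12q^2=2q-q^2=1-\|x\|^4$.
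\end{proof}

The product in \eqref{round} plays the role of a complementarity residual. Section~\ref{sec algo} shows how to make it small, and thereby proves the following result.

\begin{theorem}
\label{thm sphere}
\textbf{(Cubic Polynomials on the Sphere)} Let $\epsilon\in(0,1]$ and $M:=12\|b\|+3$. A unit vector $y$ with $p(y)\le p_*+1+\epsilon$ can be computed in $\bigO(\log^2(M/\epsilon))$ matrix operations.
\end{theorem}

\begin{remark}[Related Constructions]
With $D=0$, $\delta=0$ and $\theta$ replaced by zero, \eqref{adm} and complementarity are the trust-region optimality conditions, and the step along $w$ is the hard-case step of Mor\'e and Sorensen \cite{MS}. Moving outwards from an interior point along an extreme Hessian eigenvector is also the idea of Subag's algorithm for random polynomials \cite{Subag}. The ingredients added here are the threshold $\theta(x)$ and the weights that cancel the third moment.
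\end{remark}

\subsection{Checkable Necessary and Sufficient Conditions}

In this subsection $s$ is a stationary point and $n\ge2$; for $n=1$, Theorem~\ref{thm exact} is a single scalar inequality. Let $V$ be a subspace of dimension $k$, with $1\le k<n$, that contains $s$. Let $\Lambda_V\in[0,\Lambda]$ satisfy
\[
|T[y]^3|\le\Lambda_V\|y\|^3\qquad\text{for all }y\in V^\perp.
\]
The basic choice, which is always available, is a line $V$ containing $s$ and $\Lambda_V=\Lambda$. Put
\[
\Delta:=\Lambda-\Lambda_V,\qquad
\omega:=\frac23\Lambda\|s\|+\frac{\Lambda\Delta}{9\sigma},\qquad
E:=\frac{\sqrt3}{8}\Lambda_V\|s\|+\frac{\Lambda_V\Delta}{9\sigma}\le\omega.
\]
To remove the term of degree six from $\Phi$, we use the majorants
\begin{equation}
\Phi_\alpha(u):=\Phi(u)+\frac{(T[u]^3-\alpha)^2}{18\sigma}
=G[u]^2-\Big(\frac23s^Tu+\frac{\alpha}{9\sigma}\Big)T[u]^3+\frac{\alpha^2}{18\sigma},\qquad\alpha\in\R.
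\label{Phialpha}
\end{equation}
Once the component of $u$ in $V$ is fixed, $\Phi_\alpha$ is a cubic polynomial on a sphere. The next lemma shows that a bounded number of such slices is enough, however ill-conditioned $G$ may be.

\begin{lemma}
\label{lem slice}
Let $|\alpha|\le\Delta$ and $0<\eta\le\frac1{12}$. In $\bigO_k(\eta^{-k}\log^2(1/\eta))$ matrix operations one can compute a unit vector $u_\alpha$ with
\[
\Phi_\alpha(u_\alpha)\le\min_{\|u\|=1}\Phi_\alpha(u)+E+13\eta\omega.
\]
\end{lemma}

\begin{proof}
If $\omega=0$, then $\Phi_\alpha(u)=G[u]^2$ and an eigenvector suffices. Let $\omega>0$. On the unit sphere, $\Phi_\alpha/\omega$ differs by a constant from
\[
F(u):=Q[u]^2+\psi(u),\qquad
Q:=\frac{G-\lmin(G)I}{\omega},\qquad
\psi(u):=-\frac1\omega\Big(\frac23s^Tu+\frac{\alpha}{9\sigma}\Big)T[u]^3.
\]
The function $\psi$ is the sum of a 4-linear and a 3-linear form evaluated on the diagonal, and the norms of these forms add up to at most one. Hence
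\begin{equation}
|\psi(u)|\le1,\qquad\|\nabla\psi(u)\|\le4,\qquad\|\nabla^2\psi(u)\|\le12\qquad\text{for }\|u\|\le1.
\label{psi}
\end{equation}
Let $F_*$ be the minimum of $F$ on the unit sphere, and let $\bar E:=E/\omega\le1$. Since $Q\succeq0$ is singular, $F_*\le1$. We must find a unit vector with $F\le F_*+\bar E+13\eta$.

\smallskip\noindent\emph{Step 1: truncating the spectrum.}
Set $K:=4+1/\eta$. Obtain $Q_K$ from $Q$ by replacing each eigenvalue above $K$ with $K$, and let $F_K(u):=Q_K[u]^2+\psi(u)\le F(u)$. Let $\bar u$ minimize $F_K$ on the unit sphere. Then $\nabla F_K(\bar u)=\chi\bar u$ with $\chi=2Q_K[\bar u]^2+\bar u^T\nabla\psi(\bar u)\ge-4$. For a unit vector $u$,
\[
\nabla F_K(\bar u)^T(u-\bar u)=-\frac\chi2\|u-\bar u\|^2\le2\|u-\bar u\|^2 .
\]
Taylor's theorem on the segment from $\bar u$ to $u$, together with \eqref{psi} and $F_K(\bar u)\le F_*$, gives
\begin{equation}
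F_K(u)\le F_*+(K+8)\|u-\bar u\|^2.
\label{growth}
\end{equation}

\smallskip\noindent\emph{Step 2: solving the slices.}
Let $\mathcal N$ be an $\eta$-net of the sphere $\{(z,\rho)\in V\times\R:\|z\|^2+\rho^2=1\}$. Normalizing a grid on the surface of a cube gives such a net with $\bigO_k(\eta^{-k})$ points. Fix $(z,\rho)\in\mathcal N$. For $y\in V^\perp$ we have $s^T(z+\rho y)=s^Tz$. So $y\mapsto F_K(z+\rho y)$ is a cubic polynomial on $V^\perp$, with cubic part
\[
-\frac1\omega\Big(\frac23s^Tz+\frac{\alpha}{9\sigma}\Big)\rho^3\,T[y]^3 .
\]
The norm of this part is at most $\bar E$, because
\begin{equation}
\frac23\|z\|\,|\rho|^3\le\max_{0\le c\le1}\frac23\,c\,(1-c^2)^{3/2}=\frac{\sqrt3}{8},
\label{const}
\end{equation}
where the maximum is attained at $c=\frac12$. We apply Theorem~\ref{thm sphere}, with tolerance $\eta$, to $p(y)=F_K(z+\rho y)/(\bar E+\eta)$. Its linear coefficient has norm at most $(2K+4)/\eta$, so the cost is $\bigO(\log^2(1/\eta))$ matrix operations. The result minimizes $F_K(z+\rho y)$ over unit $y\in V^\perp$ to within $(1+\eta)(\bar E+\eta)\le\bar E+3\eta$.

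Among the unit vectors $z+\rho y$ so obtained, let $\tilde u$ have the smallest value of $F_K$. Write $\bar u=\bar z+\bar\rho\,\bar y$ with $\bar z\in V$ and a unit vector $\bar y\in V^\perp$. Some $(z,\rho)\in\mathcal N$ satisfies $\|z+\rho\bar y-\bar u\|\le\eta$. Since $(K+8)\eta^2=\eta+12\eta^2\le2\eta$, \eqref{growth} yields
\begin{equation}
F_K(\tilde u)\le F_*+\bar E+5\eta.
\label{tildeu}
\end{equation}

\smallskip\noindent\emph{Step 3: undoing the truncation.}
By \eqref{tildeu}, $F_K(\tilde u)\le3$, and so $Q_K[\tilde u]^2\le4<K$. The projection of $\tilde u$ onto the span of the eigenvectors of $Q$ with eigenvalue below $K$ is therefore nonzero. Let $u_\alpha$ be this projection, normalized, and let $\varphi\in[0,\pi/2)$ be its angle with $\tilde u$. Then
\[
Q_K[\tilde u]^2=Q[u_\alpha]^2+\big(K-Q[u_\alpha]^2\big)\sin^2\varphi .
\]
As $Q[u_\alpha]^2<K$, this implies $Q[u_\alpha]^2\le4$. Also $\|\tilde u-u_\alpha\|=2\sin(\varphi/2)\le\sqrt2\sin\varphi$. By \eqref{psi},
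\[
F(u_\alpha)-F_K(\tilde u)\le4\sqrt2\sin\varphi-(K-4)\sin^2\varphi\le\frac{8}{K-4}=8\eta .
\]
Adding \eqref{tildeu} completes the proof.
\end{proof}

\begin{theorem}
\label{thm main}
\textbf{(Necessary and Sufficient Global Conditions)} Let $\nabla m_3(s)=0$, let $V$, $k$ and $\Lambda_V$ be as above, and let $\epsilon\in(0,1]$. Define
\begin{equation}
\gamma:=\frac{\sqrt3}{8}\Lambda_V\|s\|+\frac{\Lambda_V(2\Lambda-\Lambda_V)}{18\sigma}
+\epsilon\Lambda\Big(\|s\|+\frac{\Lambda-\Lambda_V}{\sigma}\Big).
\label{gapV}
\end{equation}
In $\bigO_k(\epsilon^{-k-1}\log^2(2/\epsilon))$ matrix operations one can compute a unit vector $\hat u$ with
\begin{equation}
\Phi(\hat u)-\gamma\le\mu(s)\le\Phi(\hat u).
\label{enclose}
\end{equation}
Consequently, the following conditions are valid, and each has gap $\gamma$.
\begin{enumerate}
\item \emph{(Necessary)} If $s$ is a global minimizer of $m_3$, then $\Phi(\hat u)\ge0$.
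\item \emph{(Sufficient)} If $\Phi(\hat u)\ge\gamma$, then $s$ is a global minimizer of $m_3$.
\end{enumerate}
For the basic choice $k=1$, $\Lambda_V=\Lambda$, the gap is
\[
\gamma=\gamma_\epsilon=\Big(\frac{\sqrt3}{8}+\epsilon\Big)\Lambda\|s\|+\frac{\Lambda^2}{18\sigma},
\]
and $\bigO(\epsilon^{-1}\log^2(2/\epsilon))$ matrix operations suffice.
\end{theorem}

\begin{proof}
Let $\eta:=\epsilon/14$, $N:=\lceil1/\eta\rceil$ and $\mathcal A:=\{j\Delta/N:j\in\mathbb Z,\ |j|\le N\}$. Compute the vector $u_\alpha$ of Lemma~\ref{lem slice} for each $\alpha\in\mathcal A$, and let $\hat u$ be one with the smallest value of $\Phi$. The operation counts follow, since $|\mathcal A|=\bigO(1/\epsilon)$, and $\mathcal A=\{0\}$ when $\Lambda_V=\Lambda$. Theorem~\ref{thm exact} gives $\mu(s)\le\Phi(\hat u)$.

For the other inequality, let $u_*$ minimize $\Phi$ on the unit sphere, and let $\tau:=T[u_*]^3\in[-\Lambda,\Lambda]$. Let $\alpha\in\mathcal A$ be nearest to $\tau$. If $|\tau|\ge\Delta$ then $|\tau-\alpha|\le\Lambda_V$, and otherwise $|\tau-\alpha|\le\eta\Delta$. Since $\eta^2\Delta^2/(18\sigma)\le\eta\omega$, \eqref{Phialpha} gives
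\[
\Phi_\alpha(u_*)\le\mu(s)+\frac{\Lambda_V^2}{18\sigma}+\eta\omega.
\]
Using $\Phi\le\Phi_\alpha$ and Lemma~\ref{lem slice}, we obtain
\[
\Phi(\hat u)\le\Phi_\alpha(u_\alpha)\le\mu(s)+\frac{\Lambda_V^2}{18\sigma}+E+14\eta\omega
=\mu(s)+\frac{\sqrt3}{8}\Lambda_V\|s\|+\frac{\Lambda_V(2\Lambda-\Lambda_V)}{18\sigma}+\epsilon\omega .
\]
Finally $\omega\le\Lambda(\|s\|+\Delta/\sigma)$, which proves \eqref{enclose}. The two conditions and their gaps follow from \eqref{enclose} and Definition~\ref{def gap}.
\end{proof}

\begin{remark}
If the necessary condition fails, Theorem~\ref{thm exact} gives an explicit step along $\hat u$ that decreases $m_3$ by at least $\Phi(\hat u)^2/(4\sigma)$. One further eigenvalue computation allows \eqref{enclose} to be intersected with the interval of Remark~\ref{rem CZ}. The combined test then decides every instance that \eqref{CZ} decides.
\end{remark}

\subsection{Optimality of the Gap}

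We use the following consequence of a theorem of Barak, Brand\~ao, Harrow, Kelner, Steurer and Zhou \cite{BBHKSZ}. The derivation is in Appendix~\ref{app hard}.

\begin{lemma}
\label{lem hard}
Assume ETH and fix a rational $\eta\in(0,\frac12)$. No polynomial-time algorithm, given a rational symmetric third-order tensor $D$ with $\|D\|\le1$, distinguishes $\|D\|\le\eta$ from $\|D\|\ge1-\eta$.
\end{lemma}

The next theorem applies even when the exact value of $\|T\|$ is supplied with the data.

\begin{theorem}
\label{thm lower}
\textbf{(Lower Bound on the Gap)} Fix rational numbers $r\ge0$ and $\sigma>0$, and let
\[
0\le\gamma<\Gamma(r,\sigma):=\max_{0\le c\le1}\Big\{\frac23\,r\,c\,(1-c^2)^{3/2}+\frac{(1-c^2)^3}{18\sigma}\Big\}.
\]
Consider any necessary condition, or any sufficient condition, that has gap $\gamma$ on the instances with this $\sigma$, with $\|T\|=\Lambda=1$ and with $\|s\|=r$.
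\begin{enumerate}
\item Under ETH, the condition cannot be checked in polynomial time on rational data.
\item For $n\ge3$, it cannot be checked by a deterministic procedure that accesses $T$ only through at most $n-3$ contractions $T[x]$.
\end{enumerate}
In particular, both conclusions hold for every condition with gap $c_1\Lambda\|s\|+c_2\Lambda^2/\sigma$, where $c_1,c_2\ge0$ are constants with $c_1<\frac{\sqrt3}{8}$ or $c_2<\frac1{18}$.
\end{theorem}

\begin{proof}
Write $\Gamma=\Gamma(r,\sigma)$ and $\kappa:=\frac23r+\frac1{18\sigma}$. Fix a rational $\eta\in(0,\frac12)$ with $\gamma+\kappa\eta<(1-\eta)^2\Gamma$. Given a symmetric tensor $D$ on $\R^d$ with $\|D\|\le1$, and a rational number $\mu_0$, we build an instance in dimension $n=d+2$. Writing $u=(c,y,\zeta)\in\R\times\R^d\times\R$, set
\[
T[u]^3:=D[y]^3+\zeta^3,\qquad s:=re_1,\qquad
H:=(\mu_0-\sigma r^2)I+\kappa e_ne_n^T,\qquad g:=-\mu_0s .
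\]
Then $\|T\|=1$, $T[s]=0$, $\nabla m_3(s)=0$ and $G=\mu_0I+\kappa e_ne_n^T$.

Suppose that $\|D\|\le\eta$. For unit $u$ we have $|T[u]^3|\le\min\{1,\eta+\zeta^2\}$, and therefore
\[
\Phi(u)\ge\mu_0+\kappa\zeta^2-\kappa|T[u]^3|\ge\mu_0-\kappa\eta .
\]
Suppose instead that $\|D\|\ge1-\eta$. Take a unit vector $y_*$ with $D[y_*]^3\ge1-\eta$, and let $c$ attain the maximum that defines $\Gamma$. Then $u=(c,\sqrt{1-c^2}\,y_*,0)$ satisfies $\Phi(u)\le\mu_0-(1-\eta)^2\Gamma$. By Theorem~\ref{thm exact},
\[
\|D\|\le\eta\ \Rightarrow\ \mu(s)\ge\mu_0-\kappa\eta,
\qquad
\|D\|\ge1-\eta\ \Rightarrow\ \mu(s)\le\mu_0-(1-\eta)^2\Gamma .
\]
For a necessary condition, choose $\mu_0=\kappa\eta$. The two cases then give $\mu(s)\ge0$ and $\mu(s)<-\gamma$. For a sufficient condition, choose $\mu_0$ strictly between $\gamma+\kappa\eta$ and $(1-\eta)^2\Gamma$. The two cases then give $\mu(s)>\gamma$ and $\mu(s)<0$. Either way, the condition holds when $\|D\|\le\eta$ and fails when $\|D\|\ge1-\eta$. Part 1 follows from Lemma~\ref{lem hard}.

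For Part 2, run the procedure with $D=0$. It makes at most $d-1$ queries, so some unit vector $y_*\in\R^d$ is orthogonal to the $y$-components of all of them. The tensor $D=y_*\otimes y_*\otimes y_*$ has norm one and produces the same answers. The procedure thus gives the same output on both instances, a contradiction.

For the last statement, if $c_1<\sqrt3/8$, take $r=1$ and $\sigma$ so large that $c_1+c_2/\sigma<\sqrt3/8$. By \eqref{const}, this is less than $\Gamma(1,\sigma)$. If $c_2<1/18$, take $r=0$ and $\sigma=1$, for which $\Gamma=1/18$.
\end{proof}

\begin{remark}[Fixed Regularization]
\label{rem fixed}
The choice $c=\frac3{10}$ gives $\Gamma(r,\sigma)>\frac34\big(\frac{\sqrt3}{8}r+\frac1{18\sigma}\big)$. So even a condition designed for a single rational value of $\sigma\|s\|/\Lambda$ cannot, under ETH, reduce the limiting gap in \eqref{gap1} by a quarter in polynomial time.
\end{remark}

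\begin{remark}[Link to SoS Certificates]
The certificates of \cite{CZ2,CZ3} express $m_3-m_3(s)$ as a sum of squares. Viewed as a sufficient condition, this has no gap bounded in terms of $\|T\|$, $\|s\|$ and $\sigma$ alone. A cubic form with independent Gaussian coefficients has norm $\bigO(\sqrt n)$ with high probability, while its degree-four SoS relaxation on the sphere has value at least $n^{3/4-o(1)}$ \cite{HSS}. Normalize such a tensor to $\|T\|=1$, and take $s=g=0$, $H=\mu_0I$ and $\sigma=1$. An SoS representation would certify $|T[u]^3|\le3\mu_0+\frac32$ on the sphere in degree four, which requires $\mu_0\ge n^{1/4-o(1)}$. The margin, however, is $\mu_0-\frac1{18}$.
\end{remark}

\section{Smaller Gaps in Special Cases}
\label{sec special}

The obstruction in Theorem~\ref{thm lower} disappears when we can find a low-dimensional $V$ for which $\Lambda_V$ is small.

\begin{corollary}
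\label{cor rank}
\textbf{(Low-Rank Tensor Terms)} Suppose that $T[v]^3=\sum_{j=1}^P(a_j^Tv)\,Q_j[v]^2$, with given nonzero vectors $a_j$, arbitrary symmetric matrices $Q_j$ and $1\le P<n-1$. For every $\epsilon\in(0,1]$ there are necessary and sufficient conditions with gap $\epsilon(\Lambda\|s\|+\Lambda^2/\sigma)$ that can be checked in $\bigO_P(\epsilon^{-P-2}\log^2(2/\epsilon))$ matrix operations.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm main} with $V=\operatorname{span}\{s,a_1,\dots,a_P\}$ and $\Lambda_V=0$.
\end{proof}

This class contains the tensors $\sum_{j=1}^Pa_j\otimes a_j\otimes a_j$ studied in \cite[Sec.~3.1]{CZ1}. There the low rank provides an explicit value of $\Lambda$, but the gap keeps the form \eqref{gap0}.

\begin{corollary}
\label{cor frob}
\textbf{(Frobenius Norm)} Let $T$ be arbitrary and $1\le k<n$. There are necessary and sufficient conditions with gap
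\[
\frac{2}{\sqrt k}\Big(\|T\|_F\|s\|+\frac{\|T\|_F^2}{\sigma}\Big)
\]
that can be checked in $\bigO(n^4)+\bigO_k(n^3)$ arithmetic operations.
\end{corollary}

\begin{proof}
If $T=0$, then $\mu(s)=\lmin(G)$. Otherwise form, in $\bigO(n^4)$ operations, the matrix $S\succeq0$ with $S[y]^2=\|T[y]\|_F^2$. Its trace is $\|T\|_F^2$, so its $k$th largest eigenvalue is at most $\|T\|_F^2/k$. Let $V$ be a $k$-dimensional subspace containing $s$ and $k-1$ leading orthonormal eigenvectors of $S$. For unit $y\in V^\perp$,
\[
|T[y]^3|\le\|T[y]\|_F\le\|T\|_F/\sqrt k .
\]
Apply Theorem~\ref{thm main} with $\Lambda=\|T\|_F$, $\Lambda_V=\Lambda/\sqrt k$ and $\epsilon=1/\sqrt k$.
\end{proof}

Enumerating over a few directions to obtain an error that is small relative to $\|T\|_F$ is familiar from approximation schemes for dense tensor problems \cite{FKKV}. The error in Corollary~\ref{cor frob} does not involve $g$ or $H$.

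\section{An Algorithm for Computing the Certificate}
\label{sec algo}

It remains to prove Theorem~\ref{thm sphere}. We follow a local minimizer of the cubic polynomial $L_\lambda$ as $\lambda$ decreases, until one of the last two inequalities in \eqref{adm} is nearly active. Local minimizers of cubics can also be found by semidefinite programming \cite{AZ}, and cubics with a quadratic shift are the subproblems in \cite{CZCZ}. In our setting the curvature bound $\theta\ge\frac32$ allows us to use Newton's method.

Let $\mathrm{Newton}(x_0,\lambda)$ denote the first iterate with $\|\nabla L_\lambda(x_j)\|\le\delta$ in the sequence
\[
x_{j+1}=x_j-\tfrac12B(x_j,\lambda)^{-1}\nabla L_\lambda(x_j).
\]

\begin{lemma}
\label{lem newton}
Let $0<\delta\le\frac1{66}$. Suppose that $B(x_0,\lambda)\succeq\beta_0I$ with $\beta_0\ge1$, and that $\|\nabla L_\lambda(x_0)\|\le\beta_0/12$. Then $\nabla^2L_\lambda\succeq I$ on the ball of radius $\frac16$ about $x_0$. All iterates lie within $\frac19$ of $x_0$, and $\mathrm{Newton}(x_0,\lambda)$ is reached in $\bigO(\log\log(1/\delta))$ steps.
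\end{lemma}

\begin{proof}
On the ball, $B(x,\lambda)\succeq(\beta_0-\frac12)I\succeq\frac12\beta_0I$, so $\nabla^2L_\lambda=2B\succeq\beta_0I$. Let $\xi_j:=\|\nabla L_\lambda(x_j)\|/\beta_0$. If $x_j$ lies in the ball, then $\|x_{j+1}-x_j\|\le\xi_j$, and \eqref{gradexp} gives
\[
\xi_{j+1}\le\|\nabla L_\lambda(x_{j+1})\|\le3\xi_j^2 .
\]
Since $3\xi_0\le\frac14$, induction shows that $3\xi_j\le4^{-2^j}$ and $\|x_{j+1}-x_0\|\le\sum_{i\le j}\xi_i\le\frac19$. In particular, $\|\nabla L_\lambda(x_{j+1})\|\le4^{-2^{j+1}}$.
\end{proof}

\begin{center}
\fbox{\begin{minipage}{0.94\textwidth}
\textbf{Algorithm 1: Minimizing a Cubic Polynomial on the Sphere}

\smallskip
\textbf{Input:} $p$ as in \eqref{sphere} and $\epsilon\in(0,1]$. Set $M:=12\|b\|+3$ and $\delta:=\epsilon/(22M)$.

\smallskip
\textbf{Initialization:} Set $\bar\lambda:=M-\lmin(A)$ and $\bar x:=\mathrm{Newton}(0,\bar\lambda)$.

\smallskip
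\textbf{Step 1: Continuation.} Set $\lambda':=\bar\lambda-\beta(\bar x,\bar\lambda)/50$ and $x':=\mathrm{Newton}(\bar x,\lambda')$. If $(x',\lambda')$ is admissible, set $(\bar x,\bar\lambda):=(x',\lambda')$ and repeat Step 1.

\smallskip
\textbf{Step 2: Bisection.} Set $(x,\lambda):=(\bar x,\bar\lambda)$. While $\lambda-\lambda'>\delta$, let $\lambda'':=(\lambda+\lambda')/2$ and $x'':=\mathrm{Newton}(\bar x,\lambda'')$. The pair $(x'',\lambda'')$ replaces $(x,\lambda)$ if it is admissible, and replaces $(x',\lambda')$ otherwise.

\smallskip
\textbf{Step 3: Step to the sphere.} Return the point $y$ given by Lemma~\ref{lem round} for $(x,\lambda)$.
\end{minipage}}
\end{center}

\begin{proof}[Proof of Theorem~\ref{thm sphere}]
We have $M\ge3$ and $\delta\le\frac1{66}$.

\smallskip\noindent\emph{The Newton calls are well defined.}
At initialization, Lemma~\ref{lem newton} applies with $x_0=0$ and $\beta_0=M$, since $\nabla L_{\bar\lambda}(0)=b$. It gives $\|\bar x\|\le\frac19$ and $\beta(\bar x,\bar\lambda)\ge M-\frac13>2\ge\theta(\bar x)$. So the first pair is admissible.

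Now let $(\bar x,\bar\lambda)$ be any admissible pair, with $\bar\beta:=\beta(\bar x,\bar\lambda)\ge\frac32$, and let $\lambda\in[\bar\lambda-\bar\beta/50,\bar\lambda]$. For $\beta_0:=\frac23\bar\beta\ge1$ we have $B(\bar x,\lambda)\succeq\beta_0I$ and
\[
\|\nabla L_\lambda(\bar x)\|\le\delta+\frac{\bar\beta}{25}\le\Big(\frac1{99}+\frac1{25}\Big)\bar\beta\le\frac{\bar\beta}{18}=\frac{\beta_0}{12}.
\]
Thus Lemma~\ref{lem newton} applies to every call in Steps 1 and 2.

\smallskip\noindent\emph{Operation count.}
Write $\nu:=\lambda+\lmin(A)$. An admissible pair satisfies $|\beta(x,\lambda)-\nu|\le3$ and $\beta(x,\lambda)\ge\frac32$. Hence
\[
\nu+3\ge\frac32,\qquad \beta(x,\lambda)\ge\max\Big\{\frac32,\ \nu-3\Big\}\ge\frac{\nu+3}{5}.
\]
Each repetition of Step 1 therefore multiplies $\nu+3$ by at most $1-\frac1{250}$. The initial value is $M+3$, so there are $\bigO(\log M)$ repetitions. Every admissible pair encountered has $\beta\le M+3\le2M$, so Step 2 makes $\bigO(\log(M/\delta))$ Newton calls. By Lemma~\ref{lem newton}, the total is $\bigO(\log^2(M/\epsilon))$ matrix operations.

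\smallskip\noindent\emph{Accuracy.}
At the end of Step 2, the pair $(x,\lambda)$ is admissible, the pair $(x',\lambda')$ is not, and $0<\lambda-\lambda'\le\delta$. Both points lie in the ball of radius $\frac16$ about $\bar x$, on which $\nabla^2L_\lambda\succeq I$. Since $\|\nabla L_{\lambda'}(x')\|\le\delta$ and $\|x'\|\le\frac76$,
\[
\|x-x'\|\le\|\nabla L_\lambda(x)-\nabla L_\lambda(x')\|\le2\delta+2\delta\|x'\|\le5\delta .
\]
The pair $(x',\lambda')$ violates one of the last two inequalities in \eqref{adm}. If $\|x'\|>1$, then $1-\|x\|^2\le10\delta$. Otherwise $\|x'\|\le1$ and $\beta(x',\lambda')<\theta(x')$, so that
\[
\beta(x,\lambda)-\theta(x)\le|\beta(x,\lambda)-\beta(x',\lambda')|+|\theta(x')-\theta(x)|\le16\delta+5\delta=21\delta .
\]
In both cases $(\beta(x,\lambda)-\theta(x))(1-\|x\|^2)\le20M\delta$. Lemma~\ref{lem round} gives
\[
p(y)-p_*\le1+20M\delta+4\delta\le1+\epsilon.\qedhere
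\]
\end{proof}

\begin{remark}[Finite Precision]
\label{rem bits}
Theorem~\ref{thm lower} concerns rational data, and on such data \eqref{enclose} can be obtained in polynomial bit time for fixed $k$ and $\epsilon$. We run the construction with $\epsilon/2$ and reserve the other half for rounding errors.\footnote{If $\omega=0$, the two conditions can instead be taken as $G\succeq0$ and $G\succeq\gamma I$, which are decided exactly.} The functions involved are Lipschitz in their coefficients on the unit ball. So $G$ may be replaced by a nearby matrix with known spectral decomposition, and each slice polynomial by a nearby rational one; the divisor $\bar E+\eta$ leaves room for this.

In Algorithm 1, admissibility of a rational pair is decided exactly by a symmetric factorization. The Newton iterates may be rounded, since the analysis uses only their final residual and their distance from $\bar x$, which has slack $\frac16-\frac19$. Step 1 needs only a lower estimate of $\bar\beta$ within a factor of two. Finally, Lemma~\ref{lem round} holds for any unit vector $w$ with $\beta$ replaced by $B(x,\lambda)[w]^2$, so an approximate eigenvector suffices.
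\end{remark}

\section{Conclusions and Future Work}
\label{sec concl}

We have given an exact global optimality condition for the AR3 model, together with checkable necessary and sufficient conditions whose gap is $(\frac{\sqrt3}{8}+\epsilon)\Lambda\|s\|+\frac{\Lambda^2}{18\sigma}$. The coefficient $\frac23$ of \cite{CZ1} can thus be reduced by a factor of more than three. Under ETH, $\frac{\sqrt3}{8}$ is the limit for polynomial-time conditions, and the coefficient $\frac1{18}$ of \cite{CZ1} was already optimal.

Some questions remain. For a fixed positive value of $\sigma\|s\|/\Lambda$, our bounds determine the best gap only to within a factor $\frac43$ (Remark~\ref{rem fixed}). ETH enters only through Lemma~\ref{lem hard}, so NP-hardness of approximating the tensor norm within every constant factor would allow it to be replaced by $\mathrm P\ne\mathrm{NP}$. We have not tested the conditions numerically, and the constants in Algorithm 1 were chosen to keep the proofs short.

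\appendix

\section{Proof of Lemma~\ref{lem hard}}
\label{app hard}

For a matrix $Z$, let $\|Z\|_{2\to4}:=\max_{\|x\|=1}\|Zx\|_4$. We use the following result \cite[Thms 2.5 and 9.4]{BBHKSZ}: \emph{under ETH, no polynomial-time algorithm approximates $\|Z\|_{2\to4}$ within any constant factor.}

Given a nonzero rational $Z$, let $D$ be the rational symmetric tensor of the cubic form
\[
D[(x,y)]^3:=\sum_iy_i\,(Zx)_i^2,
\]
and let $d$ be the total number of variables. Maximizing first over the direction of $y$ and then over that of $x$,
\[
\|D\|=\|Z\|_{2\to4}^2\max_{\|x\|^2+\|y\|^2=1}\|x\|^2\|y\|=\frac{2}{3\sqrt3}\,\|Z\|_{2\to4}^2 .
\]
It therefore suffices to approximate $\|D\|$ within a constant factor.

Suppose that a polynomial-time algorithm answers ``small'' on tensors of norm at most $\eta$, and ``large'' on tensors with norm in $[1-\eta,1]$. By imposing its time bound, we may assume that it gives one of these answers on every input. Start with $U:=\sum_{i,j,l}|D_{ijl}|$, so that $U/d^3\le\|D\|\le U$, and run the algorithm on $D/U$. If the answer is ``small'', then $\|D\|<(1-\eta)U$, and we repeat with $(1-\eta)U$ in place of $U$. The inequality $\|D\|\le U$ is preserved, so the answer ``large'' occurs within $\bigO(\eta^{-1}\log d)$ rounds. At that point $\eta U<\|D\|\le U$. This approximates $\|Z\|_{2\to4}$ within a constant factor in polynomial time, contradicting the cited result. \qed

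\end{document}
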